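# When Do Stated Choices Reveal a Respondent's Type? Invertibility under Random Scenarios Is Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which preferences allow an analyst to recover a $d$-dimensional type from stated choice probabilities in $d$ randomly drawn scenarios? This property justifies using stated choices as controls in the analysis of actual choices, and it is regarded as nonparametric. This paper shows that it is a functional form. In a regular smooth model with at least two effective attributes, the type is recovered with probability one if and only if types can be relabelled so that every answer is a linear restriction on the type. Global invertibility for almost every set of scenarios holds if and only if stated demand is a single-index random coefficients model. With one attribute, invertibility does not force linearity.

**Keywords:** Stated preference; unobserved heterogeneity; global invertibility; random coefficients.

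**JEL codes:** C14, C33, D84.

## 1 Introduction

Stated preference surveys ask respondents for their chance of choosing an option in hypothetical scenarios, whose attributes are often drawn at random. Following Blass et al. (2010), applied work usually takes the log-odds of the answer to be linear in individual coefficients (see, for example, Wiswall and Zafar, 2018).

Méango (2023) proposes a use of these data that appears to need no such form. Suppose that a $d$-dimensional type drives both stated and actual choices, and that the map from the type to $d$ answers is invertible. Then matching respondents on their answers removes the confounding in their actual choices. Since scenarios may be random, invertibility is assumed for all scenarios that satisfy a rank condition. The log-odds model is given as one example, and the conditions on preferences behind the assumption are left open.

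What other examples are there? This paper shows that there are essentially none once scenarios vary in two effective attributes. Invertibility for almost every set of scenarios is equivalent to
$$m(x,\eta)=G\bigl(x,\,a(x)'b(\eta)\bigr),$$
where $m$ is the stated demand function, $G$ is increasing in the index, and $b$ relabels types. Matching needs only the weaker property that almost every respondent is pinned down by their answers. That property is equivalent to an implicit linear equation,
$$\phi\bigl(x,m(x,\eta)\bigr)'\beta(\eta)=0,\qquad \phi,\beta\in\mathbb R^{d+1}.$$
Neither result requires analyticity, large support or any separability.

For a simple illustration, take a voter whose log-odds of supporting a platform $x\in\mathbb R^3$ are $-\|x-\eta\|^2$. Any three platforms lie in a plane. The mirror image of $\eta$ in that plane gives the same three answers. Shrinking the set of types does not help, because the plane passes close to $\eta$ with positive probability. The main result says that every regular model that is not linear in the above sense has such mirror images.

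Section 2 proves the equivalence for recovery with probability one. Section 3 treats global invertibility. Section 4 translates both into necessary and sufficient conditions on preferences and beliefs. Section 5 discusses the implications for survey design and the closest earlier work. Section 6 concludes. Appendix A considers a single effective attribute.

## 2 Recovering Types with Probability One

### 2.1 Econometric Framework

The framework is that of Méango (2023), without measurement error. Respondent $i$ has a type $\eta_i$ in an open, connected and simply connected set $\mathcal H\subset\mathbb R^d$. Scenarios lie in an open set $\mathcal C\subset\mathbb R^k$. The respondent reports
$$P_{it}=m(X_{it},\eta_i),\qquad t=0,1,\dots,d,$$
where $m:\mathcal C\times\mathcal H\to(0,1)$ is smooth, that is, $C^\infty$. Let $\boldsymbol X_i$ and $\boldsymbol P_i$ collect the scenarios and answers for $t=1,\dots,d$.

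The actual choice is $D_i=I\{m^r(X_i,\eta_i)\ge U_i\}$, where $U_i$ is uniform on $[0,1]$ and independent of $(X_i,\eta_i)$. A *population* specifies a measurable actual demand $m^r$ with values in $[0,1]$, and a distribution of the actual attributes $X_i$ given $\eta_i$. These attributes take finitely many values in $\mathcal C$, each with positive probability given $\eta_i$. The target is $\mu^r(x)=\mathbb E\,m^r(x,\eta_i)$, and the matching formula is
$$\mu^r(x)=\mathbb E\bigl[\mathbb E(D_i\mid X_i=x,\boldsymbol X_i,\boldsymbol P_i)\bigr].\tag{2.1}$$

**Assumption 1 (Random scenarios).** The type has a positive density on $\mathcal H$. The scenarios $(X_{i0},\boldsymbol X_i)$ have a positive density on $\mathcal C^{d+1}$ and are independent of $(\eta_i,X_i,U_i)$.

Write $g(x,\eta)$ for the gradient of $m$ in $\eta$, a row vector, and $H(x,\eta)$ for its Hessian in $\eta$. The argument $\eta$ is dropped when it is fixed. Call $\{\eta:m(x,\eta)=p\}$ an *answer set*.

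**Assumption 2 (Regularity).**

1. The gradient $g$ never vanishes, and answer sets are connected.
2. For all $\eta\ne\eta'$ and $v\neq0$, the sets $\{x:m(x,\eta)=m(x,\eta')\}$ and $\{x:g(x,\eta)v=0\}$ are Lebesgue null.

Part 1 holds, for instance, if one component of the type is an unrestricted intercept in the log-odds. If $m$ is analytic and $\mathcal C$ is connected, part 2 says only that distinct types have distinct demand functions, including to first order.

Let $J(\boldsymbol x,\eta)$ be the determinant with rows $g(x_1,\eta),\dots,g(x_d,\eta)$. By part 2 and Fubini's theorem, for each $\eta$ it is nonzero for almost every $\boldsymbol x$. Local identification of the type is therefore not the issue. The two global properties of interest are the following.

- The model is **revealing** if, with probability one, no type other than $\eta_i$ gives the answers $\boldsymbol P_i$ to the scenarios $\boldsymbol X_i$.
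- The model is **invertible** if $\eta\mapsto m(\boldsymbol x,\eta):=(m(x_t,\eta))_{t=1}^d$ is one-to-one for almost every $\boldsymbol x\in\mathcal C^d$.

An invertible model is revealing. Assumption 2(2) of Méango (2023) implies invertibility whenever its rank condition holds for almost every draw.

### 2.2 Main Equivalence Result

It helps to start with the general form of the mirror image. Fix $\eta$ and suppose that
$$g(x_1),\dots,g(x_{d-1})\text{ are independent, with common kernel }\mathbb Rv,\qquad g(x_d)=\sum_{t<d}c_t\,g(x_t).\tag{2.2}$$
The types that share the first $d-1$ answers form a curve $\eta(s)$, with $\eta(0)=\eta$ and $\dot\eta(0)=v$. Differentiating these answers twice gives $g(x_t)\ddot\eta(0)=-H(x_t)[v,v]$ for $t<d$. The last answer, $\chi(s)=m(x_d,\eta(s))$, therefore satisfies $\chi'(0)=0$ and
$$\chi''(0)=H(x_d)[v,v]-\sum_{t<d}c_tH(x_t)[v,v].\tag{2.3}$$
Say that the model has **no folds** if (2.3) is zero whenever (2.2) holds.

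Suppose that there is a fold. Then there are $s_-<0<s_+$ with $\chi(s_-)=\chi(s_+)$ and $\chi'(s_\pm)\ne0$. The types $\eta(s_\pm)$ give the same answers, and $J\neq0$ at both. By the inverse function theorem, the map $\Phi(\boldsymbol x,\eta)=(\boldsymbol x,m(\boldsymbol x,\eta))$ sends two disjoint open sets diffeomorphically onto the same open set. Thus one fold, at a design that is drawn with probability zero, makes types ambiguous with positive probability.

Ruling out folds is restrictive only if (2.2) has many solutions. The next assumption provides them. Let $\mathcal T(x,\eta)$ be the span of $g(x,\eta)$ and its $k$ partial derivatives in $x$.

**Assumption 3 (Two effective attributes).** For every $\eta$, $\dim\mathcal T(x,\eta)\ge3$ for a dense set of $x$.

The direction of $g$ determines which changes of type leave an answer unchanged. Assumption 3 says that the analyst can turn this direction in two independent ways. It requires $k\ge2$ and $d\ge3$. It holds, for example, if $y$ and $z$ are two of the attributes and the log-odds equal $\eta_1+\eta_2y+\eta_3z$ plus any smooth function of $(x,\eta_4,\dots,\eta_d)$.

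**Proposition 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) The model is revealing.*

*(b) The matching formula (2.1) holds in every population.*

*(c) $P_{i0}$ is almost surely a function of $(X_{i0},\boldsymbol X_i,\boldsymbol P_i)$.*

*(d) The model has no folds.*

*(e) There are a smooth $\beta:\mathcal H\to\mathbb R^{d+1}$, with $(\beta,\partial_\eta\beta)$ nonsingular everywhere, and nonzero vectors $\phi(x,p)$ such that*
$$\phi\bigl(x,m(x,\eta)\bigr)'\beta(\eta)=0\quad\text{for all }(x,\eta).\tag{2.4}$$

*Moreover, $\beta$ is unique up to multiplication by a nonvanishing scalar function and a constant invertible matrix.*

Locally, dividing $\beta$ by a nonzero component gives new coordinates on $\mathcal H$. Condition (e) says that all answer sets are flat in these coordinates. The substance of the proposition is (d) ⇒ (e), which Section 2.3 proves together with uniqueness. The other implications do not use Assumption 3.

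*(a) ⇒ (b).* The map $\Phi$ is one-to-one on a Borel set of probability one, so it has a Borel inverse there. Conditioning on $(\boldsymbol X_i,\boldsymbol P_i)$ is then conditioning on $(\boldsymbol X_i,\eta_i)$, and the inner expectation in (2.1) equals $m^r(x,\eta_i)$.

*(b) ⇒ (c).* Fix $x\in\mathcal C$ and put $M=m(x,\eta_i)$. Take $m^r=m$, and let $X_i$ take two values with $\Pr(X_i=x\mid\eta_i)=M$. The inner expectation in (2.1) is $\mathbb E(M^2\mid\boldsymbol X_i,\boldsymbol P_i)/\mathbb E(M\mid\boldsymbol X_i,\boldsymbol P_i)$. The right side of (2.1) therefore exceeds the left side by
$$\mathbb E\left[\frac{\operatorname{Var}(M\mid\boldsymbol X_i,\boldsymbol P_i)}{\mathbb E(M\mid\boldsymbol X_i,\boldsymbol P_i)}\right].\tag{2.5}$$
If this vanishes for every $x$, Fubini's theorem gives (c).

*(c) ⇒ (d).* A fold gives two distinct local inverses $\eta_\pm(\boldsymbol x,\boldsymbol p)$ on an open set. Since the densities are positive, (c) implies $m(x_0,\eta_+)=m(x_0,\eta_-)$ for almost every $x_0\in\mathcal C$ and almost every $(\boldsymbol x,\boldsymbol p)$ in that set. This contradicts Assumption 2(2).

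*(e) ⇒ (a).* The function $\phi(x,p)'\beta$ vanishes on the answer set of $(x,p)$. Near any point of that set,
$$\phi(x,p)'\beta(\eta)=c(\eta)\,\bigl(m(x,\eta)-p\bigr)\tag{2.6}$$
for a smooth function $c$. This function is nonzero at the point, since otherwise $\phi'(\beta,\partial_\eta\beta)=0$ there.

Fix $\eta$, take $\boldsymbol x$ with $J(\boldsymbol x,\eta)\ne0$, and put $\phi_t=\phi(x_t,m(x_t,\eta))$. By (2.6), $\phi_t'\partial_\eta\beta$ is a nonzero multiple of $g(x_t)$, so $\phi_1,\dots,\phi_d$ are independent. Any type $\eta'$ with the same answers thus has $\beta(\eta')$ proportional to $\beta(\eta)$.

The map $\beta$ induces a local diffeomorphism into projective space. Hence the types with $\beta(\eta')$ proportional to $\beta(\eta)$ form a countable set, which does not depend on $\boldsymbol x$. By Assumption 2(2), almost every $x_1$ excludes all of them except $\eta$. The set of ambiguous pairs $(\boldsymbol x,\eta)$ is $\sigma$-compact, hence measurable, and by Fubini's theorem it is null.

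### 2.3 From No Folds to Linearity

The proof shows that the second derivatives of all answer sets are governed by one connection on $\mathcal H$. It then shows that this connection can be straightened. One elementary fact is used repeatedly.

**(P)** *Let $K:\mathbb R^n\to\mathbb R^n$, $n\geq2$, be a homogeneous polynomial map with $K(h)\in\mathbb Rh$ on a nonempty open set. Then $K(h)=c(h)h$ everywhere, for a homogeneous polynomial $c$.*

Indeed, $h_iK_j=h_jK_i$ identically. So $h_i$ divides $K_i$, and the quotient does not depend on $i$.

**Step 1: General position.** Fix $\eta$. Call $(x_1,\dots,x_{d-1})$ a *frame* if the $g(x_t)$ are independent and
$$\mathcal T(x_t)+\operatorname{span}\{g(x_r):r\ne s\}=\mathbb R^d\quad\text{for all }s\ne t.\tag{2.7}$$
Each of these conditions is open. Each is also dense. By Assumption 3, a small move of $x_t$ gives $\dim\mathcal T(x_t)\geq3$. By Assumption 2(2), a small move of any of the $d-3$ points with $r\ne s,t$ takes $g(x_r)$ out of any given proper subspace. Independence is obtained in the same way. So frames are open and dense in $\mathcal C^{d-1}$.

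Given a frame, let $v^0$ span the common kernel of all the $g(x_t)$. Let $v^0,w^0$ span the common kernel of the first $d-2$. The implicit function theorem has two consequences.

**(F1)** The function $x\mapsto g(x)v^0$ has nonzero derivative at each $x_t$. Otherwise the left side of (2.7) would annihilate $v^0$. So for $v$ near $v^0$ there are frames $(x_t(v))_{t<d}$, smooth in $v$, with $x_t(v^0)=x_t$ and $g(x_t(v))v=0$.

**(F2)** For $t\le d-2$, the map $x\mapsto(g(x)v^0,g(x)w^0)$ has rank two at $x_t$. Otherwise the left side of (2.7), with $s=d-1$, would annihilate a nonzero combination of $v^0$ and $w^0$. So for $(v,w)$ near $(v^0,w^0)$ there are $\tilde x_t$ near $x_t$ such that $g(\tilde x_1),\dots,g(\tilde x_{d-2})$ have common kernel $\operatorname{span}(v,w)$.

**Step 2: A common connection.** The claim is that there is a unique symmetric bilinear map $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $\operatorname{tr}\Gamma[v,\cdot]=0$ for all $v$ such that, for every $x$,
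$$H(x)[v,v]=g(x)\,\Gamma[v,v]\quad\text{whenever }g(x)v=0.\tag{2.8}$$

*Existence near a frame.* Choose linear coordinates with $v^0=e_d$ and $w^0=e_1$. For $\zeta\in\mathbb R^{d-1}$ near zero, put $v=(\zeta,1)$. The $d-1$ equations
$$g(x)\,(f(\zeta),0)=H(x)[v,v],\tag{2.9}$$
taken at $x=x_1(v),\dots,x_{d-1}(v)$, define a smooth $f(\zeta)\in\mathbb R^{d-1}$. If $g(x)v=0$, then $g(x)$ is a combination of the $g(x_t(v))$. As there are no folds, (2.9) holds for every such $x$.

Take $w=(h,0)$ near $w^0$, and take the $\tilde x_t$ of (F2). Each $g(\tilde x_t)$ annihilates $v+sw$ for all $s$. By (2.9), $g(\tilde x_t)(f(\zeta+sh),0)$ is a quadratic polynomial in $s$ near zero. Hence $(D^3f(\zeta)[h,h,h],0)\in\operatorname{span}(v,w)$. Its last coordinate is zero, so
$$D^3f(\zeta)[h,h,h]\in\mathbb Rh .\tag{2.10}$$
By (P), this holds for all $h$.

Differentiating (2.10) in $\zeta$ gives $D^4f[h',h,h,h]\in\mathbb Rh$ for all $h'$. In particular, $D^4f[h,h,h,h]=c(h)h$ by (P). Differentiate this identity in $h$, in the direction $h'$:
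$$4D^4f[h',h,h,h]=(\partial_{h'}c)\,h+c(h)\,h'.$$
Since $d-1\ge2$, one can take $h'\notin\mathbb Rh$, which forces $c(h)=0$. So $f$ is a polynomial of degree at most three near zero. By (2.10) and (P), its cubic part is $B(\zeta)\zeta$ for a quadratic form $B$.

It follows that $(f(\zeta),0)-B(\zeta)(\zeta,1)$ has degree at most two. It therefore equals $\Gamma[v,v]$ at $v=(\zeta,1)$, for a symmetric bilinear $\Gamma$. By (2.9) and homogeneity, (2.8) holds for all $v$ near $v^0$. For $x$ near any $x_t$, these $v$ cover an open subset of $\ker g(x)$. Both sides of (2.8) are quadratic in $v$, so (2.8) holds on all of $\ker g(x)$.

Adding $\ell(v)w+\ell(w)v$ to $\Gamma[v,w]$, for a linear form $\ell$, preserves (2.8) and adds $(d+1)\ell(v)$ to the trace. The trace can thus be set to zero.

*Uniqueness on any open set of scenarios.* Let $\Delta$ be the difference of two trace-free solutions on that set, and choose a frame inside it. By (F1), $\Delta[v,v]\in\mathbb Rv$ for $v$ near $v^0$. By (P), $\Delta[v,w]=\ell(v)w+\ell(w)v$ for some $\ell$. The trace gives $\ell=0$.

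*Gluing.* Let $\Gamma$ be the solution on some nonempty open set $O\subset\mathcal C$. Any frame with $x_1\in O$ yields a solution valid near both $x_1$ and $x_2$. By uniqueness it equals $\Gamma$. Such points $x_2$ are dense, so by continuity (2.8) holds on $\mathcal C$.

*Smoothness in $\eta$.* The vectors $(gu)u'-(gu')u$, for $u,u'\in\mathbb R^d$, exhaust $\ker g$. So (2.8) and the trace condition form a system of linear equations in $\Gamma$ whose coefficients are smooth in $\eta$. The solution is unique, so near any $\eta$ it is determined by a finite nonsingular subsystem. It is therefore smooth.

**Step 3: Curvature.** Let $\nabla_vw=\partial_vw+\Gamma[v,w]$. This is a torsion-free connection on $\mathcal H$, with curvature $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$. For each $x$, the symmetric form $\nabla g=H-g\Gamma$ vanishes on $\ker g$. Hence there is a unique row vector $\theta(x,\eta)$, smooth in both arguments, with
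$$(\nabla_vg)w=(\theta v)(gw)+(\theta w)(gv).\tag{2.11}$$
If vector fields $u,v$ lie in $\ker g$, then $g\nabla_uv=-(\nabla_ug)v=0$, and so $g[u,v]=0$ as well. Thus $R(u,v)w\in\ker g(x)$ whenever $u,v,w\in\ker g(x)$. By (F2),
$$R(w,v)v\in\operatorname{span}(v,w)\tag{2.12}$$
for an open set of pairs $(v,w)$. The condition $v\wedge w\wedge R(w,v)v=0$ is polynomial, so (2.12) holds for all pairs.

Define
$$\rho(v,w)=\frac{\operatorname{tr}(u\mapsto R(u,v)w)}{d-1},\qquad W(u,v)w=R(u,v)w-\rho(v,w)u+\rho(u,w)v .$$
Since $\Gamma$ is trace-free, $\operatorname{tr}R(u,v)=0$. The first Bianchi identity then shows that $\rho$ is symmetric. Consequently, all traces of $W$ vanish, and $W$ satisfies the first Bianchi identity.

Fix $v\ne0$. The map $w\mapsto W(w,v)v$ annihilates $v$. By (2.12), every nonzero vector is an eigenvector of the map it induces on $\mathbb R^d/\mathbb Rv$. That map is therefore scalar, and it is zero because its trace is zero. By (P), $W(w,v)v=\alpha(w,v)v$ with $\alpha$ linear in $v$. Polarising gives
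$$W(w,v)u+W(w,u)v=\alpha(w,v)u+\alpha(w,u)v.$$
Taking the trace in $u$ gives $(d+1)\alpha=0$. So $W$ is alternating in its three arguments, and the Bianchi identity gives $W=0$. Therefore
$$R(u,v)w=\rho(v,w)u-\rho(u,w)v,\qquad(\nabla_u\rho)(v,w)=(\nabla_v\rho)(u,w).\tag{2.13}$$
The second equation follows by inserting the first into the second Bianchi identity at three independent vectors, which exist because $d\geq3$.

**Step 4: Integration.** This is the classical argument of Weyl (1921). Consider the following linear system for a function $\psi$ and a row vector $\pi$ on $\mathcal H$:
$$\partial_v\psi=\pi v,\qquad\nabla_v\pi=-\psi\,\rho(v,\cdot).\tag{2.14}$$
By the Ricci identity $(\nabla^2_{u,v}\pi-\nabla^2_{v,u}\pi)w=-\pi R(u,v)w$, its integrability conditions are the symmetry of $\rho$ and (2.13). As $\mathcal H$ is simply connected, Frobenius' theorem gives exactly one global solution for each value of $(\psi,\pi)$ at any given point. Let $\beta$ stack the functions $\psi$ from a basis of solutions. Then $(\beta,\partial_\eta\beta)$ is nonsingular everywhere.

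Fix $(x,p)$ and a point $\eta^0$ of its answer set. Let $\psi=\phi(x,p)'\beta$ be the solution with $(\psi,\pi)=(0,g(x,\eta^0))$ at $\eta^0$. Along any curve $\eta(s)$ in the answer set that starts at $\eta^0$, (2.11) gives $\nabla_{\dot\eta}g=(\theta\dot\eta)g$. So the pair
$$\Bigl(0,\ \exp\bigl(-\textstyle\int_0^s\theta\dot\eta\bigr)\,g\Bigr)$$
solves (2.14) along the curve, with the same initial value. By uniqueness for ordinary differential equations, $\psi=0$ on the curve. Answer sets are connected, so (2.4) follows.

**Step 5: Uniqueness of $\beta$.** Take any $\beta$ satisfying (e), and rescale it so that $|\det(\beta,\partial_\eta\beta)|=1$. Write
$$\partial_v\partial_w\beta=(\partial_\eta\beta)\,\hat\Gamma[v,w]-\hat\rho(v,w)\,\beta .$$
The determinant is constant, so $\hat\Gamma$ is trace-free. Differentiating (2.6) twice shows that $\hat\Gamma$ satisfies (2.8); this does not use Assumption 3. By Step 2, $\hat\Gamma=\Gamma$. The Ricci identity then gives the first equation of (2.13) with $\hat\rho$ in place of $\rho$, so $\hat\rho=\rho$. The components of $\beta$ therefore come from a basis of solutions of (2.14). This completes the proof of Proposition 1. ∎

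## 3 Recovering Types under Global Invertibility

Equation (2.4) lets the direction of an answer set depend on the answer. This section shows that invertibility removes that freedom: in suitable coordinates, the answer sets of each scenario are parallel.

Suppose that the model is invertible, so that Section 2.3 applies. A continuous one-to-one map from a connected open subset of $\mathbb R^d$ to $\mathbb R^d$ either preserves or reverses orientation. Its Jacobian cannot take both signs. By continuity in $\boldsymbol x$,
$$J(\boldsymbol x,\eta)\,J(\boldsymbol x,\eta')\ge0\quad\text{for all }\boldsymbol x,\eta,\eta'.\tag{3.1}$$

Fix $\eta^0$ and a frame at $\eta^0$. By (F2), there is $x$ near $x_1$ with $g(x)v^0=0$ and $g(x)w^0\neq0$. Then $g(x)=\sum_{t<d}c_tg(x_t)$, with $c_1\neq0$ and $c_{d-1}\ne0$.

As a function of the last scenario, $J(x_1,\dots,x_{d-1},\cdot\,,\eta^0)$ is a nonzero multiple of $g(\cdot)v^0$. By (F1), it takes both signs arbitrarily close to $x$. Then (3.1) and continuity give $J(x_1,\dots,x_{d-1},x,\eta)=0$ for *every* $\eta$. Hence, near $\eta^0$,
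$$g(x,\eta)=\sum_{t<d}c_t(\eta)\,g(x_t,\eta)$$
with smooth coefficients. Apply $\nabla_w$ at $\eta^0$, evaluate at $v^0$, and use (2.11):
$$\sum_{t<d}c_t\,\bigl(\theta(x)v^0-\theta(x_t)v^0\bigr)\,g(x_t)w=0\quad\text{for all }w.$$
So $\theta(x_1)v^0=\theta(x_{d-1})v^0$. The definition of a frame is symmetric in its points. Hence, in every frame, $\theta(x_t)v^0$ does not depend on $t$.

Put $\kappa(v)=\theta(x_1(v))v$ for $v$ near $v^0$. Suppose that $\tilde x$ is near some $x_t$ and $g(\tilde x)v=0$. Replacing $x_t(v)$ by $\tilde x$ gives another frame with the same kernel, so $\theta(\tilde x)v=\kappa(v)$. In particular, $\kappa$ is homogeneous of degree one.

By (F2), $\kappa(v+sw)=\theta(\tilde x_1)(v+sw)$ for small $s$ and for $(v,w)$ near $(v^0,w^0)$. Thus $D^2\kappa(v)[w,w]=0$ for an open set of $w$, and so for all $w$. It follows that $\kappa$ is a linear form. For $x$ near any $x_t$, the form $\theta(x)-\kappa$ vanishes on an open subset of $\ker g(x)$, so
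$$\theta(x)-\kappa\in\mathbb R\,g(x).\tag{3.2}$$
Every open set of scenarios contains two with independent gradients, so (3.2) on an open set determines $\kappa$. The gluing and smoothness arguments of Step 2 now give one smooth $\kappa(\eta)$ that satisfies (3.2) for all $x$.

Define the torsion-free connection $\tilde\nabla_vw=\nabla_vw+\kappa(v)w+\kappa(w)v$. By (2.11) and (3.2), $\tilde\nabla_vg$ is a multiple of $g$. Hence every $g(x)$ is a left eigenvector of the curvature $\tilde R(u,v)$. By Assumption 2(2), the $g(x)$ do not lie in finitely many proper subspaces. So $\tilde R(u,v)=\tau(u,v)I$ for a scalar $\tau$. The first Bianchi identity at three independent vectors gives $\tau=0$.

The connection is thus flat, and there are $d$ independent parallel one-forms on $\mathcal H$. They are closed because the connection is torsion-free. They are therefore the differentials of the components of a local diffeomorphism $b:\mathcal H\to\mathbb R^d$. Since $\tilde\nabla_vg$ is a multiple of $g$, the coefficients of $g$ in this basis keep a constant direction:
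$$g(x,\eta)=\lambda(x,\eta)\,a(x)'\partial_\eta b(\eta),\qquad\lambda>0.$$
So $a(x)'b$ is constant on each answer set, and $a(x)'b(\eta)=\Lambda(x,m(x,\eta))$ for a smooth $\Lambda$. On the interval $m(x,\mathcal H)$, one has $\partial_p\Lambda=1/\lambda>0$. Let $G(x,\cdot)$ be the inverse of $\Lambda(x,\cdot)$. Two types with the same $b$ have the same demand function, so $b$ is one-to-one by Assumption 2(2).

Conversely, suppose that $m$ has this form. Since $J\neq0$ almost everywhere, $a(x_1),\dots,a(x_d)$ are independent for almost every $\boldsymbol x$. The answers then determine $b(\eta)$, and hence $\eta$. Proposition 2 collects the two directions.

**Proposition 2.** *Under Assumptions 1–3, the model is invertible if and only if*
$$m(x,\eta)=G\bigl(x,a(x)'b(\eta)\bigr),$$
*where $a$ and $G$ are smooth, $G$ is strictly increasing in its last argument, and $b$ is a diffeomorphism from $\mathcal H$ onto an open subset of $\mathbb R^d$.*

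Up to a scenario-specific link function and a relabelling of types, the log-odds model is therefore the only invertible model.

## 4 Conditions on Preferences and Beliefs

This section applies the results to a threshold-crossing model with a numeraire. A scenario consists of a transfer $y\in\mathbb R$, an attribute $z$ in an open interval of positive numbers, and possibly further attributes $\omega$. The three vary freely. The type is $\eta=(\delta,\xi)\in\mathbb R\times\Xi$, with $d\ge3$. Stated demand is
$$m(x,\eta)=F_\xi\bigl(y+\delta z+S(\omega,\xi)\bigr).\tag{4.1}$$
Here $\delta$ is the willingness to pay for $z$, and $S$ is smooth. The perceived distribution of resolvable uncertainty, $F_\xi$, is jointly smooth and has a positive density on $\mathbb R$. Define $Q_\xi(p,\omega)=F_\xi^{-1}(p)-S(\omega,\xi)$. The respondent answers $p$ exactly when $y+\delta z=Q_\xi(p,\omega)$.

Maintain Assumptions 1 and 2(2). The other assumptions then hold. Answer sets are graphs over $\Xi$, and $g$ is a nonzero multiple of $(z,-\partial_\xi Q)$, which gives Assumption 2(1). For fixed $\eta$, use $(p,z,\omega)$ as coordinates for the scenario. If $\dim\mathcal T\le2$ on an open set, then $\partial_\xi Q$ stays in a fixed line on a smaller open set. Since $d-1\geq2$, this contradicts Assumption 2(2).

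**Proposition 3.** *Under Assumptions 1 and 2(2), model (4.1) is revealing if and only if*
$$Q_\xi(p,\omega)=q_0(p,\omega)+q(p,\omega)'b(\xi)\tag{4.2}$$
*for some functions $q_0$, $q$ and $b$, with $q$ and $b$ taking values in $\mathbb R^{d-1}$. It is invertible if and only if, in addition, all the $F_\xi$ belong to one location-scale family.*

*Proof.* By Assumption 2(2), the $d-1$ derivatives $\partial_{\xi_j}Q$ are independent functions of $(p,\omega)$. Under (4.2), the components of $q$ are therefore independent, and $b$ is smooth with nonsingular derivative. Then (2.4) holds with
$$\beta=(1,\delta,b),\qquad\phi=(y-q_0,\ z,\ -q).\tag{4.3}$$

Conversely, let the model be revealing. For $u\in\mathbb R^{d-1}$, apply (2.8) to $v=(\partial_uQ/z,\,u)$. This gives
$$-\partial_u^2Q=(z,-\partial_\xi Q)\,\Gamma[v,v].$$
For fixed $(p,\omega)$, this is an identity between Laurent polynomials in $z$. Its constant term expresses $\partial_u^2Q$ as a combination of the $\partial_{\xi_j}Q$, with smooth coefficients free of $(p,\omega)$. Along any path from a point $\xi^0$, the vector $\partial_\xi Q$ thus solves a linear differential equation whose coefficients are free of $(p,\omega)$. Its components stay in the span of those of $q:=\partial_\xi Q_{\xi^0}$. Integrating gives (4.2).

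Now let the model be invertible. Proposition 2 gives a representation (2.4) in which the vectors $\phi(x,p)$ span a plane as $p$ varies and $x$ is fixed. By (2.6), $\beta$ determines each $\phi(x,p)$ up to scale. By the uniqueness of $\beta$, the vectors in (4.3) also span a plane. The differences $\phi(x,p)-\phi(x,1/2)$ have second coordinate zero, while $z\neq0$, so they lie on a line. Therefore $F_\xi^{-1}(p)-F_\xi^{-1}(1/2)=\sigma(\xi)L(p)$ for some functions $\sigma$ and $L$. This is the location-scale property.

Finally, suppose that (4.2) holds and $F_\xi^{-1}=\ell(\xi)+\sigma(\xi)L$, with $\sigma>0$. Evaluating (4.2) at two values of $p$ shows that $\sigma$ and $\ell-S(\omega,\cdot)$ are affine in $b$. So
$$L(m)=(y+\delta z+S-\ell)/\sigma$$
is linear in $\beta/\sigma$, which lies in a fixed affine hyperplane. The map $\eta\mapsto\beta/\sigma$ is a local diffeomorphism into that hyperplane, and it is one-to-one by Assumption 2(2). This is the form in Proposition 2. ∎

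Three specifications illustrate the possible cases.

- **Linear returns, with logistic beliefs of heterogeneous location and scale.** This is the model of Blass et al. (2010), and it is invertible.
- **Heterogeneous skewness.** Take $S=0$ and $F_\xi^{-1}(p)=\xi_1+\xi_2\log p-\xi_3\log(1-p)$, with $\xi_2,\xi_3>0$. The model is revealing but not invertible. Matching on four answers is valid even though global invertibility fails.
- **Heterogeneous curvature.** Take standard logistic beliefs and $S=\xi_1+\omega^{\xi_2}$, with $\omega>0$. The functions $\omega^{\xi_2}$ span an infinite-dimensional space, so (4.2) fails. Three random answers do not reveal the three-dimensional type, however narrow the range of $\xi_2$.

## 5 Discussion

The results bear on two tasks: designing a survey and testing for the dimension of heterogeneity.

For design, an analyst who matches on $d$ fully randomised answers is relying on (2.4). If it fails, (2.5) shows that matching can be biased even when stated and actual demand coincide. The results do not say how large the bias is in a given application. There are two ways to avoid the restriction. One is to fix the scenarios and assume invertibility only there, as in Méango et al. (2026). The other is to ask one more question. By Sard's theorem, the first $d$ answers almost surely leave countably many types, and by Assumption 2(2) a further random scenario separates them. This second point is known for algebraic and analytic models (Breiding et al., 2021; Gesmundo et al., 2025; Alberti et al., 2026). Methods that identify distributions without recovering individual types are also unaffected (Méango and Girsberger, 2025; Botosaru and Powell, 2026).

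For testing, Appendix A of Méango (2023) proposes to check whether a further answer is determined by the previous ones. With $d$ previous answers, this is condition (c). Under random scenarios, the null hypothesis is therefore a joint hypothesis on dimension and linearity. A model of dimension $d$ that violates (2.4) first satisfies it at $d+1$.

The econometric literature on invertibility, including Matzkin (2008) and Beckert and Blundell (2008), assumes the property or derives it from Jacobian conditions such as those of Mas-Colell (1979). The present results give the functional form that is necessary and sufficient under random designs. In this they resemble Vytlacil (2002), who shows that a set of nonparametric assumptions is equivalent to a latent index model.

Three lines of mathematical work are closest.

- **Interpolation.** Mairhuber (1956) and Curtis (1959) show that interpolation in several variables must be singular at some designs. Dell'Accio et al. (2023) show that these designs are harmless for linear analytic families under random sampling. Proposition 1 gives a converse: they are harmless only for families of the form (2.4).
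- **Algebraic geometry.** Enriques (1893) shows that an algebraic system of irreducible curves of dimension $d\ge2$, with one member through $d$ general points of a complex surface, is linear. That theorem is the model for condition (e). Similarly, Breiding et al. (2021) note that $d$ generic linear measurements of a complex variety leave as many solutions as its degree. Both statements count complex solutions. They do not rule out uniqueness within a small real set of types, and Appendix A shows that such uniqueness can hold without linearity. Proposition 1 requires only smoothness and real uniqueness.
- **Web geometry.** Straightening hypersurfaces through a connection is a method used by Chern and Griffiths (1978). Pirio (2008) and Goldberg and Lychagin (2008) show that a web can be straightened exactly when a compatible connection exists and its projective curvature vanishes. Step 3 is a version of the axiom of planes of Cartan (1928). The new step here is to derive both the connection and the vanishing of its curvature from almost sure injectivity.

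## 6 Conclusion

When scenarios vary in two effective attributes, recovering a $d$-dimensional type from $d$ random stated choices is equivalent to a linear structure. Recovery with probability one is equivalent to an implicit linear model, and global invertibility to a single index. Analysts who want to leave stated demand unrestricted should fix the scenarios at which they assume invertibility, or elicit more than $d$ answers.

## Appendix

### A The Case of One Effective Attribute

This appendix considers the case $\dim\mathcal T=2$, which covers models with $k=1$ or $d=2$ at generic points. It shows that Assumption 3 cannot be dropped. It also shows that, locally, the exceptions are one-attribute surveys.

**Proposition 4.** *Let $d\ge2$.*

1. *For $x>0$ and $\eta_d>0$, let the log-odds be $\sum_{j<d}\eta_jx^{j-1}+e^{\eta_dx}$. Any $d$ distinct scenarios determine the type, but (2.4) fails.*
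2. *Suppose that Assumptions 1 and 2 hold, the model is revealing, and $\dim\mathcal T=2$ near $(x^0,\eta^0)$. Then there is a curve $\bar x(s)$ in $\mathcal C$ such that, near $(x^0,\eta^0)$, each answer set coincides with an answer set of a scenario on the curve.*

*Proof of part 1.* Consider the difference between the log-odds of two types. If $\eta_d\neq\eta_d'$, its derivative of order $d-1$ never vanishes, so by Rolle's theorem it has at most $d-1$ zeros. If $\eta_d=\eta_d'$, it is a nonzero polynomial of degree at most $d-2$. In both cases, $d$ distinct scenarios separate the types.

By Step 5, (2.4) would imply (2.8). Fix $\eta$ and put $Y=xe^{\eta_dx}$. The gradient is proportional to $(1,x,\dots,x^{d-2},Y)$. It annihilates $v=(x^{d-2}-Y)e_1-e_{d-1}+e_d$. Equation (2.8) then reads
$$xY=(1,x,\dots,x^{d-2},Y)\,\Gamma[v,v].$$
This is a polynomial relation between $x$ and the transcendental function $Y$, so it holds identically in $(x,Y)$. Set $Y=x^{d-2}$. Then $v$ is constant, the left side is $x^{d-1}$, and the right side has degree at most $d-2$. This is a contradiction.

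*Proof of part 2.* The direction of $g$ has rank one as a function of $x$. Choose a curve $\bar x(s)$ through $x^0$ such that $\dot g:=\partial_sg(\bar x(s),\eta)$ is not proportional to $g$. Apply the constant rank theorem, with $\eta$ as a parameter. It gives smooth functions $s(x,\eta)$ and $c(x,\eta)\ne0$ such that, locally,
$$g(x,\eta)=c(x,\eta)\,g\bigl(\bar x(s(x,\eta)),\eta\bigr).\tag{A.1}$$
Differentiate in a direction $v\in\ker g(x)$, and evaluate at $v$:
$$H(x)[v,v]-c\,H(\bar x(s))[v,v]=c\,(\dot gv)\,\partial_vs.\tag{A.2}$$

By Assumption 2(2), there are $x_1,\dots,x_{d-1}$ such that any $d-1$ of $\dot g,g(x_1),\dots,g(x_{d-1})$ are independent on $\ker g(x)$. Let $v_1,\dots,v_{d-1}$ be the basis of $\ker g(x)$ dual to the $g(x_t)$. Each $v_j$ satisfies $\dot gv_j\ne0$. It also spans the common kernel of $g(\bar x(s))$ and the $g(x_t)$ with $t\neq j$.

A revealing model has no folds, by the implications in Section 2.2. So the left side of (A.2) vanishes at each $v_j$. Hence $\partial_vs=0$ on $\ker g(x)$, and $s$ is locally constant on each answer set of $x$. By (A.1), $m(\bar x(s),\cdot)$ is then constant on that set as well. The two answer sets are hypersurfaces, so they coincide locally. ∎
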